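# On the local minimization of functions with one direction of nonconvexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we study smooth functions whose Hessian has at most one negative eigenvalue, with an eigenvector that may turn from point to point. We assume that, on a compact convex set, the Hessian is bounded and Lipschitz and its second smallest eigenvalue is at least $\mu>0$. It is proved that an $\varepsilon$-approximate Kuhn-Tucker point, close to an exact local minimizer of a slightly perturbed function, can be found with $O(\log^2(1/\varepsilon))$ second order evaluations and projections. The constant does not depend on the dimension. Our bound on it is exponential in the condition numbers, and polynomial when the smallest eigenvalue is at least $-\mu/2$.

We then consider a fixed rational function, minimized over affine images of polytopes inside a fixed compact convex set. Approximate Kuhn-Tucker points are computable in polynomial time if the second eigenvalue of the Hessian, restricted to the subspace orthogonal to the gradient, is everywhere positive. The problem is CLS-hard if this eigenvalue is negative at a noncritical point. The borderline case is left open.

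**Keywords** Generalized Convexity, Fractional Programming, Local Minimization, Computational Complexity

**AMS - 2020 Math. Subj. Class.** 90C26, 90C32, 90C60

**JEL Class. Syst.** C61

## 1 Introduction

Generalized convexity is studied in fractional programming because it identifies problems which can actually be solved. Its basic second order condition asks that the Hessian have no negative eigenvalue on the subspace orthogonal to the gradient. Cambini and Carosi [3], using results by Crouzeix [5], proved that this condition characterizes the pseudoconvex quadratic fractional functions, and expressed it through the inertia of the quadratic form. It is natural to ask what can still be computed when one negative eigenvalue is allowed.

Global minimization is then NP-hard, already for quadratic functions [16], so that the question concerns local solutions. In general these are hard too. For functions with a Lipschitz Hessian, a method whose cost does not depend on the dimension needs at least a constant times $\varepsilon^{-3/2}$ evaluations to find an $\varepsilon$-stationary point [4]. For functions with a Lipschitz gradient, a power of $1/\varepsilon$ is needed even in the plane [17]. Finding a Kuhn-Tucker point is complete for the class CLS $=$ PPAD $\cap$ PLS [8]. This remains true for quadratic programs [9], even with two negative eigenvalues [18].

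When one fixed scalar parameter carries all the nonconvexity, the problem can be reduced to a one-dimensional one. This is the principle of the optimal level solutions method [7] and of the parametric methods for low rank problems [12]. A pointwise condition on the inertia provides no such parameter (see Example 1). The negative direction may turn, and a descent method has to follow a curved valley whose slope may be arbitrarily small.

In this paper we show that, under a uniform version of the pointwise condition, a polylogarithmic number of evaluations is nevertheless sufficient, independently of the dimension (Theorem 3). No assumption is made on the number or on the degeneracy of the stationary points. The main step is geometric: although a ball of $\Re^n$ has room for smooth tubes of length exponential in $n$, the valleys of these functions have a length bounded independently of $n$. To our knowledge no bound of this kind was known. The constants are very large, and no practical efficiency is claimed.

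Some ingredients are classical. Following a valley with long steps goes back to Gelfand and Tsetlin [10]. The use of Morse theory under partial convexity assumptions is standard in geometry [11], and the contraction of areas used in case *b)* of Theorem 3 comes from the Bendixson criterion [14].

Finally, we specialize the results to a fixed rational function on a compact convex set. Apart from a borderline case, the sign of one eigenvalue decides whether approximate Kuhn-Tucker points are easy or CLS-hard to compute (Theorem 5). The hardness part is deduced from [18].

## 2 Preliminary Results

The eigenvalues of a symmetric matrix are denoted by $\lambda_1\le\lambda_2\le\dots$, and $\nu_-$ is the number of the negative ones. From now on $n\ge2$, $K\subset\Re^n$ is a nonempty compact convex set and $\Pi$ is the Euclidean projection onto $K$. Given a function $g$, we set
$$\Omega(\tau)=\{x\in K: g(x)\le\tau\}.$$
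We need the following basic result of Morse theory (see [15, §3]).

**Theorem 1** *Let $G$ be a smooth function on a manifold, with compact lower level sets and nondegenerate critical points, and let $c<c'$ be regular values. Then $\{G\le c'\}$ is obtained from $\{G\le c\}$, up to homotopy, by attaching one cell of dimension $\nu_-(\nabla^2G(x))$ for each critical point $x$ with $c<G(x)<c'$.*

**Corollary 1** *Let $g$ be of class $C^2$ near $K$, with $\lambda_2(\nabla^2g)>0$ on $K$. Then every closed path in $\Omega(\tau)$ is contractible in $\Omega(\tau+1)$. In particular, if $\chi$ is a continuous map from $\Omega(\tau+1)$ to the complex unit circle, the variation of $\arg\chi$ along a path in $\Omega(\tau)$ depends only on the endpoints of the path.*

*Proof.* Restricting a quadratic form to a subspace does not decrease $\lambda_2$, and the case $\dim K\le1$ is trivial. Hence we may assume that $K$ has interior points. By a homothety of ratio close to $1$, the closed path is homotopic in $\Omega(\tau+\frac14)$ to a closed path $\gamma$ in $\operatorname{int}K$.

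Let $\psi\ge0$ be a smooth convex function on $\operatorname{int}K$ which tends to $+\infty$ at the boundary; for instance, let $\psi(x)$ be the volume of the polar set of $K-x$. Define
$$G(x)=\tilde g(x)+\alpha\psi(x)+a^Tx,$$
where $\tilde g$ is a polynomial close to $g$ in the $C^2$ norm on $K$, and $\alpha>0$ and $a$ are small. We can ensure that $\lambda_2(\nabla^2G)>0$, that $G\ge g-\frac14$, and that $G<\tau+\frac12$ on $\gamma$. By Sard's theorem, $a$ can also be chosen so that all the critical points are nondegenerate.

Take a regular value $c\in(\tau+\frac12,\tau+\frac34)$. Since $\operatorname{int}K$ is convex, $\gamma$ is contractible in $\{G\le c'\}$ for some regular value $c'>c$. The cells in Theorem 1 have dimension $0$ or $1$, and attaching such cells is injective on fundamental groups. Hence $\gamma$ is contractible in $\{G\le c\}\subset\Omega(\tau+1)$. ■

The following result, given in [18, Theorem 6.1(i)], will be used only in Section 4.

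**Theorem 2** *The following problem is CLS-hard. Given a quadratic function $q$ with rational coefficients, whose Hessian has exactly two negative eigenvalues, and given $\varepsilon>0$ in binary, find $u\in[0,1]^m$ such that, for every $i$,*
$$u_i>0\ \Rightarrow\ \partial_iq(u)\le\varepsilon,\qquad u_i<1\ \Rightarrow\ \partial_iq(u)\ge-\varepsilon .$$

## 3 Local Minimization

In this section $K$ has diameter at most $D>0$, and $f$ is of class $C^2$ near $K$ and satisfies, for all $x,y\in K$,
$$\lambda_2(\nabla^2f(x))\ge\mu>0,\qquad\|\nabla^2f(x)\|\le L,\qquad\|\nabla^2f(x)-\nabla^2f(y)\|\le\rho\|x-y\|.\tag{1}$$
The numbers $\mu,L,\rho,D$ and one point of $K$ are given. The condition numbers of the problem are
$$\kappa=L/\mu,\qquad\omega=1+\rho D/\mu .$$
An *evaluation* returns $f$, $\nabla f$ and $\nabla^2f$ at a point of $K$. All the constants hidden in $O(\cdot)$ in this section are absolute.

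**Theorem 3** *Assume (1) and let $0<\varepsilon\le\frac12$. There is a deterministic algorithm which finds a point $x\in K$ such that:*

*i) $\nabla f(x)^T(y-x)\ge-\varepsilon\mu D^2$ for all $y\in K$;*

*ii) $x$ is within distance $\varepsilon D$ of a local minimizer on $K$ of $f+\varepsilon\mu\ell^2$, for some affine function $\ell$ with $\|\nabla\ell\|\le1$ and $|\ell|\le2D$ on $K$.*

*The algorithm uses*
$$O\Big(\kappa\big(N+\log\tfrac1\varepsilon\big)\log\tfrac\kappa\varepsilon\Big)$$
*evaluations and projections onto $K$, where the number $N$ of its iterations satisfies:*

*a) $N\le2^{O(\kappa^6\omega^2)}$, for every $n$;*

*b) $N\le(2\kappa\omega)^{O(1+\nu)}$, for every $n$, if the Hessian also satisfies $\lambda_1+\lambda_2\ge\mu$ and $\lambda_1\ge-\nu\mu$ on $K$, where $0\le\nu\le\kappa$;*

*c) $N\le(2\kappa\omega)^{O(n)}$.*

**Remark 1** If (1) holds and $\lambda_1\ge-\mu/2$, then *b)* applies with $\mu/2$ in place of $\mu$ and with $\nu=1$. In this case the cost is polynomial in $\kappa$, $\omega$ and $\log(1/\varepsilon)$.

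In order to prove the theorem we first change units. Set
$$r=40\kappa,\qquad\beta=\frac1{100r},\qquad h=\frac1{200\kappa},\qquad d=100r^2\omega,\qquad w=\frac Dd .$$
We replace $K$ with $K/w$ and $f$ with $g(x)=f(wx)/(\mu w^2)$. Then $K$ has diameter at most $d$, and
$$\lambda_2(\nabla^2g)\ge1,\qquad\|\nabla^2g\|\le\kappa,\qquad\|\nabla^2g(x)-\nabla^2g(y)\|\le\beta\ \text{ if }\|x-y\|\le r .$$
Let $B(z)=\{y\in K:\|y-z\|\le r\}$. An *axis* at $z$ is a unit vector within distance $\beta$ of a unit eigenvector of $\nabla^2g(z)$ corresponding to $\lambda_1$. Define also
$$T(x)=\Pi\big(x-\tfrac1\kappa\nabla g(x)\big),\qquad\delta(x)=\max_{y\in K}\big\{-\nabla g(x)^T(y-x)-\tfrac\kappa2\|y-x\|^2\big\}\ge0 .$$
The maximum is attained at $T(x)$. The bound on the Hessian shows that $T$ is $2$-Lipschitz on $K$, that $g\le g(x)$ on the segment $[x,T(x)]$, and that
$$g(T(x))\le g(x)-\delta(x),\qquad g(T(x))\le\min_Kg+\kappa d^2.\tag{2}$$
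A point $z$ is said to be *slow* if $\delta(z)\le h$.

**Lemma 1** *Let $e$ be an axis at $z\in K$. Then:*

*i) on $B(z)$ the eigenvalues of $\nabla^2g+2\kappa ee^T$ lie in $[\frac12,3\kappa]$;*

*ii) if $z$ is slow, then for all $y\in B(z)$*
$$g(y)\ge g(z)-\tfrac1{50}+\tfrac18\|y-z\|^2-\kappa\big(e^T(y-z)\big)^2.\tag{3}$$

*Proof.* *i)* At $z$, and with the exact eigenvector in place of $e$, all the eigenvalues are at least $1$. Changing the point and the vector modifies the matrix by at most $\beta+4\kappa\beta<\frac12$ in norm. The upper bound is clear.

*ii)* Let $v=y-z$. From *i)* we get
$$g(y)\ge g(z)+\nabla g(z)^Tv+\tfrac14\|v\|^2-\kappa(e^Tv)^2 .$$
Using the point $z+v/(4\kappa)$ in the definition of $\delta(z)$ gives $-\nabla g(z)^Tv\le4\kappa h+\frac18\|v\|^2$, and $4\kappa h=\frac1{50}$. ■

Inequality (3) says that a lower level set has a bottleneck near each of its highest slow points. We now show that a shortest path never enters a bottleneck which lies well above some other path with the same endpoints. This yields a bound on its length in which the dimension does not appear.

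**Theorem 4** *If two points $a,b$ are joined by a path in $\Omega(\lambda)$, then they are joined by a path in $\Omega(\lambda+2\kappa)$ of length at most*
$$\Lambda=3d\cdot2^{\lceil25\kappa^2d^2\rceil}.$$

*Proof.* Let $\gamma_0$ be the given path, and let $l(\tau)$ be the infimum of the lengths of the paths from $a$ to $b$ in $\Omega(\tau)$. Suppose that $\tau\ge\lambda+2\kappa$ and $l(\tau)<\infty$. By compactness there is a shortest path $\gamma$, which we parametrize by arc length. We claim that $\gamma$ contains no slow point $z$ with $g(z)>\tau-h$.

Suppose by contradiction that $z$ is such a point. Let $e$ be an axis at $z$, let $t(y)=e^T(y-z)$, and let $W=\{y\in B(z):|t(y)|\le1\}$. By (3),
$$g(y)>\tau-2\kappa+\tfrac18\|y-z\|^2\qquad\forall y\in W .$$
Hence $W$ is disjoint from $\gamma_0$. Moreover, the points of $W\cap\Omega(\tau+1)$ satisfy $\|y-z\|^2<24\kappa<r^2$.

Follow $\gamma$ from $z$ towards $a$. The path must leave $W$, and it can do so only where $|t|=1$. After changing the sign of $e$ if necessary, we obtain a subarc $\gamma'\subset W$ from $z$ to a point $z'$ with $t(z')=1$.

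By *i)* of Lemma 1 the compact set $S=\{y\in W\cap\Omega(\tau):t(y)=\frac12\}$ is convex. Since $\gamma$ is shortest, its part between any two of its points in $S$ is a segment. Hence the parameters at which $\gamma$ lies in $S$ form an interval. This interval meets $\gamma'$ and contains neither of its endpoints, so the rest of $\gamma$ avoids $S$. The rest of $\gamma$, together with $\gamma_0$, forms a path $\gamma''$ from $z$ to $z'$ in $\Omega(\tau)\setminus S$.

For a small $\alpha\in(0,\frac12)$, the path $\gamma''$ avoids $W'=\{y\in W:|t(y)-\frac12|\le\alpha\}$. Define $\chi=\exp\big(\pi\mathrm i(t-\frac12)/\alpha\big)$ on $W'$ and $\chi=-1$ elsewhere. This map is continuous on $\Omega(\tau+1)$, because $W\cap\Omega(\tau+1)$ does not meet the sphere $\|y-z\|=r$. Its argument varies by $2\pi$ along $\gamma'$ and by $0$ along $\gamma''$. This contradicts Corollary 1, and the claim is proved.

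By the claim and (2), the path $T(\gamma)$ lies in $\Omega(\tau-h)$. So do the segments $[a,T(a)]$ and $[b,T(b)]$. Consequently
$$l(\tau-h)+2d\le2\big(l(\tau)+2d\big).$$
On the segment $[a,b]$ we have $g\le\lambda+\kappa d^2/8$. Hence $l(\lambda+2\kappa+Jh)\le d$ for $J=\lceil25\kappa^2d^2\rceil$, and the result follows by applying the last inequality $J$ times. ■

The next two lemmas describe what can be computed near a slow point. Fix $\eta=\varepsilon^3/300$. Given a slow point $z$ with an axis $e$, define for $|s|\le1$
$$G(y,s)=g(y)+\kappa\big(e^T(y-z)-s\big)^2,\qquad\varphi(s)=\min_{y\in B(z)}G(y,s).$$
By Lemma 1, $G(\cdot,s)$ is strongly convex on $B(z)$ with modulus $\frac12$. Its minimizer $x(s)$ is therefore unique, and it is $4\kappa$-Lipschitz in $s$.

**Lemma 2** *With $O(\kappa\log(\kappa/\varepsilon))$ evaluations and projections one can compute $y(s)\in B(z)$ such that $G(y(s),s)\le\varphi(s)+\eta$. Both $x(s)$ and $y(s)$ are within distance $17\kappa$ of $z$.*

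*Proof.* If $y\in B(z)$ and $\|y-z\|>17\kappa$, then (3) gives
$$G(y,s)-G(z,s)\ge-\tfrac1{50}+\|y-z\|\big(\tfrac18\|y-z\|-2\kappa\big)>1 .$$
This proves the second statement. In particular the constraint $\|y-z\|\le r$ is inactive at $x(s)$, so $x(s)$ is a fixed point of
$$y\mapsto y^+=\Pi\big(y-\tfrac1{3\kappa}\nabla_yG(y,s)\big).$$
For $y\in B(z)$, *i)* of Lemma 1 gives the usual estimates
$$\|y^+-x(s)\|\le\big(1-\tfrac1{6\kappa}\big)\|y-x(s)\|,\qquad G(y^+,s)\le\varphi(s)+\tfrac{3\kappa}2\|y-x(s)\|^2 .$$
The iterates started at $z$ thus remain within distance $34\kappa<r$ of $z$, and they reach the required accuracy in the stated number of steps. ■

We call *bracket* a slow point $z$, together with an axis $e$ and a number $s_0$, such that
$$|s_0|\le\tfrac34,\qquad\varphi(s_0)\le\min\{\varphi(-1),\varphi(1)\}+\eta .$$

**Lemma 3** *Given a bracket, a point satisfying i) and ii) of Theorem 3 can be found with $O(\log(1/\varepsilon))$ applications of Lemma 2.*

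*Proof.* Let $m$ be the integer such that $\varepsilon/2<2^{-m}\le\varepsilon$. Divide each of $[-1,s_0]$ and $[s_0,1]$ into $2^m$ equal parts, whose lengths then lie in $[\varepsilon/8,2\varepsilon]$. To each grid point $s$ assign the value $v(s)=G(y(s),s)$, increased by $3\eta$ if $s=\pm1$. Then $v(s_0)<v(\pm1)$.

Keep three grid points, the middle one having the least value, and repeatedly probe the middle of the longer part. With $O(m)$ probes we find an interior grid point $s$ whose value does not exceed those of its two neighbours. For $y=y(s)$ and for both neighbours $s'$ we then have
$$\varphi(s)\le G(y,s)\le\varphi(s')+4\eta\le G(y,s')+4\eta.\tag{4}$$
We prove that $y$ is the required point, in the new units.

*i)* Let $t=e^T(y-z)$. Using (4) with the neighbour on the side of $t$, we get
$$|t-s|\le\frac{|s'-s|}2+\frac{2\eta}{|s'-s|}\le2\varepsilon .$$
For $y'\in K$, the point $y+\frac\varepsilon d(y'-y)$ lies in $B(z)$. Therefore
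$$-\eta\le\tfrac\varepsilon d\nabla_yG(y,s)^T(y'-y)+\tfrac{3\kappa}2\varepsilon^2 .$$
Since $\nabla g(y)=\nabla_yG(y,s)-2\kappa(t-s)e$, it follows that $\nabla g(y)^T(y'-y)\ge-6\kappa\varepsilon d\ge-\varepsilon d^2$.

*ii)* Let $\psi(\sigma)=\varphi(\sigma)+\varepsilon(\sigma-s)^2$. As $\varepsilon(\varepsilon/8)^2>4\eta$, (4) gives $\psi(s')>\psi(s)$ for both neighbours. Hence $\psi$ has a local minimizer $\sigma^*$ strictly between them. Put $x^*=x(\sigma^*)$ and
$$\hat g(x)=\min_{\sigma\in\Re}\big\{G(x,\sigma)+\varepsilon(\sigma-s)^2\big\}=g(x)+\frac{\varepsilon\kappa}{\kappa+\varepsilon}\big(e^T(x-z)-s\big)^2 .$$
The minimizing value $\sigma(x)$ is continuous in $x$. Moreover $\sigma(x^*)=\sigma^*$, since for $x=x^*$ the convex function in braces is at least $\psi$ near $\sigma^*$, with equality at $\sigma^*$. For $x\in K$ near $x^*$ we obtain
$$\hat g(x)\ge\psi(\sigma(x))\ge\psi(\sigma^*)=\hat g(x^*).$$
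Thus $x^*$ is a local minimizer of $\hat g$, which has the required form. Finally, $\|y-x^*\|\le2\sqrt\eta+8\kappa\varepsilon\le\varepsilon d$. ■

We are left to find a bracket. The algorithm starts from $z_0=T(x)$, where $x$ is the given point of $K$. Its iteration $k$ is the following.

**Step 1.** If a valley step was made from some $z_i$, $i<k$, such that $z_k\in B(z_i)$ and $|e_i^T(z_k-z_i)|\le\frac34$, stop.

**Step 2.** If $g(T(z_k))\le g(z_k)-h/2$, set $z_{k+1}=T(z_k)$ and go to the next iteration (*gradient step*).

**Step 3.** Otherwise $z_k$ is slow, by (2). Choose an axis $e_k$ at $z_k$ and compute the corresponding points $y(\pm1)$. Orient $e_k$ so that $G(y(1),1)\le G(y(-1),-1)$. If $g(z_k)\le G(y(1),1)$, stop. Otherwise set $z_{k+1}=y(1)$ (*valley step*).

The values $g(z_k)$ decrease. A stop in Step 3 gives a bracket with $s_0=0$, since $\varphi(0)\le g(z_k)$. A stop in Step 1 gives a bracket at $z_i$ with $s_0=e_i^T(z_k-z_i)$, since the function $\varphi$ associated with $z_i$ satisfies
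$$\varphi(s_0)\le g(z_k)\le g(z_{i+1})\le\min\{\varphi(-1),\varphi(1)\}+\eta .$$

A valley step may decrease $g$ by an arbitrarily small amount. We call *run* a sequence of consecutive iterates $z_j,\dots,z_m$, none of which causes a stop in Step 1, such that $g(z_j)-g(z_m)\le h/4$. The next lemma shows that a run passes through as many distinct bottlenecks as it has inner points.

**Lemma 4** *Consider a run $z_j,\dots,z_m$. Let $\Gamma$ be the polygonal path through its points, let $\tau=g(z_j)+3\kappa$, and for $j<k<m$ let*
$$V_k=\big\{y\in K:\|y-z_k\|\le8\kappa,\ |e_k^T(y-z_k)|\le\tfrac14\big\}.$$
*Then:*

*i) $\Gamma\subset\Omega(g(z_j)+\kappa)$;*

*ii) any two of the sets $V_k$ are at distance greater than $\frac1{10}$;*

*iii) for each $k$ there is a $15$-Lipschitz complex function $F_k$ on $K$, equal to $-1$ outside $V_k$ and of modulus $1$ on $\Omega(\tau+1)$, whose argument varies by $2\pi$ along every path from $z_j$ to $z_m$ in $\Omega(\tau)$.*

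*Proof.* All the steps of a run are valley steps. For $j\le k<m$, put $p_k=z_{k+1}-z_k$ and $t_k(y)=e_k^T(y-z_k)$. Step 3 gives $\kappa(e_k^Tp_k-1)^2<g(z_k)-g(z_{k+1})\le h/4$. Together with Lemma 2 this yields
$$0.95\le e_k^Tp_k\le1.05,\qquad\|p_k\|\le17\kappa.\tag{5}$$

Next, $\lambda_1(\nabla^2g(z_k))\le\frac12$. Otherwise $\lambda_1\ge\frac14$ on $B(z_k)$, and $g(z_{k+1})\le g(z_k)$ implies $-\nabla g(z_k)^Tp_k\ge\|p_k\|^2/8$. The point $z_k+p_k/(8\kappa)$ then gives $\delta(z_k)\ge\|p_k\|^2/(128\kappa)>h$, while $z_k$ is slow.

Let now $j\le i,k<m$ and $\|z_i-z_k\|\le r$. Let $u_i,u_k$ be the eigenvectors approximated by $e_i,e_k$, and let $\lambda\le\frac12$ be the eigenvalue of $u_i$. We have $\|(\nabla^2g(z_k)-\lambda I)u_i\|\le\beta$, and this matrix has eigenvalues at least $\frac12$ on $u_k^\perp$. The component of $u_i$ in $u_k^\perp$ thus has norm at most $2\beta$. Hence $\|e_i\mp e_k\|\le5\beta$ for one choice of sign, and
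$$\big|\,|e_i^Tv|-|e_k^Tv|\,\big|\le0.05\qquad\text{whenever }\|v\|\le r.\tag{6}$$
Since there is no stop in Step 1, (6) implies that, for $j\le i\le m$, $j\le k<m$ and $i\ne k$,
$$\|z_i-z_k\|\le r\ \Rightarrow\ |t_k(z_i)|>0.7.\tag{7}$$

*i)* The function $g+\kappa t_k^2$ is convex on $[z_k,z_{k+1}]$. By (5), on this segment $g\le g(z_k)+\kappa(1.05)^2/4$.

*ii)* Suppose that $y\in V_i$, $y'\in V_k$ and $\|y-y'\|\le0.1$, with $i\ne k$. Then $\|z_i-z_k\|\le r$, and (6) gives
$$|t_k(z_i)|\le|e_k^T(z_i-y)|+0.1+0.25\le0.65 .$$
This contradicts (7).

*iii)* If $y\in B(z_k)\cap\Omega(\tau+1)$ and $|t_k(y)|\le\frac14$, then (3) gives $\frac18\|y-z_k\|^2<5\kappa$, so that
$$\|y-z_k\|<7\kappa.\tag{8}$$
Let $\theta$ be equal to $1$ on $[0,7\kappa]$ and decrease linearly to $0$ at $8\kappa$. Define
$$F_k(y)=-1+\theta(\|y-z_k\|)\big(1+\exp(4\pi\mathrm i\,t_k(y))\big)$$
on $V_k$, and $F_k=-1$ elsewhere. This function is Lipschitz with constant $4\pi+2<15$. By (8) it has modulus $1$ on $\Omega(\tau+1)$. In view of Corollary 1, it is enough to compute the variation of its argument along $\Gamma$.

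By (5) and (6), $0.9\le|e_k^Tp_{k-1}|\le1.1$. If $e_k^Tp_{k-1}$ were negative, we would have $|e_k^T(z_{k+1}-z_{k-1})|\le0.15$. Then $|t_{k-1}(z_{k+1})|\le0.2$, against (7). Hence $t_k$ increases from at most $-0.9$ to at least $0.95$ along the two segments which meet at $z_k$. By (8), these segments contribute $2\pi$.

No other segment $[z_i,z_{i+1}]$ meets $V_k$. Indeed, both its endpoints would lie in $B(z_k)$ and satisfy $|t_k|>0.7$. Since $|e_k^Tp_i|\le1.1$, the two values would have the same sign, and so $|t_k|>0.7$ on the whole segment. ■

*Proof of Theorem 3.* By Lemmas 2 and 3 it is enough to bound the number of iterations. By (2), the values $g(z_k)$ lie in an interval of length $\kappa d^2$. Hence the iterates, except possibly the last one, can be divided into at most $800\kappa^2d^2+1$ groups of consecutive iterates, in each of which $g$ varies by at most $h/4$. For *a)* and *b)* it is therefore sufficient to bound the number $M=m-j-1$ of inner points of a run. By *ii)* of Lemma 4, a path of length $l$ meets at most $10l+1$ of the sets $V_k$.

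*a)* By *i)* of Lemma 4 and Theorem 4, $z_j$ and $z_m$ are joined in $\Omega(\tau)$ by a path of length at most $\Lambda$. By *iii)* of Lemma 4, this path meets every $V_k$. Hence $M\le10\Lambda+1$, and the bound follows from $d=O(\kappa^2\omega)$.

*b)* The eigenvalues of $I-\frac1\kappa\nabla^2g$ lie in $[0,1+\nu/\kappa]$, and the product of the two largest ones is
$$\Big(1-\frac{\lambda_1}\kappa\Big)\Big(1-\frac{\lambda_2}\kappa\Big)\le\Big(1-\frac1{2\kappa}\Big)^2\le\exp(-1/\kappa).$$
Since $\Pi$ is $1$-Lipschitz, $T$ multiplies lengths by at most $\exp(\nu/\kappa)$. It multiplies areas of parametrized Lipschitz surfaces by at most $\exp(-1/\kappa)$.

The $M$ triangles with vertices $z_j,z_k,z_{k+1}$, $j<k<m$, form a parametrized disc $\Sigma$ in $K$. Its boundary consists of $\Gamma$ and of the chord $[z_m,z_j]$, and its area is at most $9\kappa dM$. For $J=\lceil\kappa\log(1296\kappa d)\rceil$, the disc $T^J(\Sigma)$ has area at most $M/144$.

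Call *tails* the two polygonal paths $z,T(z),\dots,T^J(z)$, for $z=z_j$ and $z=z_m$. They lie in $\Omega(\tau)$. The tails and the image of the chord under $T^J$ form a path $P$ of length
$$l\le\big(2J+\exp(\nu J/\kappa)\big)d .$$
Suppose that $V_k$ does not meet $P$. Applying *iii)* of Lemma 4 to the path formed by the tails and $T^J(\Gamma)$, we see that $F_k$ winds once around the unit circle along the boundary of $T^J(\Sigma)$. Hence $F_k$ maps the part of $T^J(\Sigma)$ lying in $V_k$ onto a set which contains the open unit disc. This part has area at least $\pi/15^2>1/72$.

As the sets $V_k$ are disjoint, at most $M/2$ of them can miss $P$. Thus $M\le20l+2\le(2\kappa\omega)^{O(1+\nu)}$.

*c)* There are at most $400\kappa^2d^2$ gradient steps. By Step 1, the points from which valley steps are made are more than $\frac34$ apart. A comparison of volumes shows that there are at most $(1+3d)^n$ of them. ■

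## 4 Particular cases

In this section we return to the second order condition of generalized convexity, which involves only the directions orthogonal to the gradient. We then consider some classes of functions to which the previous results apply.

### 4.1 A fixed rational function

Fix a compact convex set $C\subset\Re^n$ with nonempty interior, and a rational function $f$ with rational coefficients whose denominator does not vanish on $C$. Consider the following problem, in which the number of variables and of constraints is part of the input.

**Problem KT$(f,C)$.** *Given a nonempty polytope $S\subset\Re^m$ described by rational inequalities, a rational affine map $A$ with $A(S)\subset C$, and a rational $\varepsilon>0$, all written in binary, find $u\in S$ such that*
$$\nabla f(A(u))^T\big(A(u')-A(u)\big)\ge-\varepsilon\qquad\forall u'\in S .$$

Let $\sigma(x)$ be the second smallest eigenvalue of the quadratic form $\nabla^2f(x)$ restricted to $\{v:\nabla f(x)^Tv=0\}$. As in [3], this subspace is the whole of $\Re^n$ at a critical point. We set $\sigma(x)=+\infty$ if the subspace is a line.

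**Theorem 5** *The following properties hold:*

*i) if $\sigma(x)>0$ for all $x\in C$, then KT$(f,C)$ is solvable in polynomial time;*

*ii) if $\sigma(\bar x)<0$ and $\nabla f(\bar x)\ne0$ for some $\bar x\in C$, then KT$(f,C)$ is CLS-hard.*

*Proof.* *i)* We first show that, for some $M\ge0$,
$$\lambda_2\big(\nabla^2f(x)+M\nabla f(x)\nabla f(x)^T\big)>0\qquad\forall x\in C.\tag{9}$$
At a critical point this is the hypothesis. At any other point, the Hessian is positive definite on an $(n-2)$-dimensional subspace $W$ orthogonal to the gradient. For large $M$, the matrix in (9) is then positive definite on the span of $W$ and the gradient (see [6]). The inequality is open in $x$ and is preserved when $M$ increases, so (9) follows by compactness.

Choose an integer $c$ such that $f+c\ge1$ on $C$, and an integer $p\ge1+M\max_C(f+c)$. The Hessian of $\hat f=(f+c)^p$ is
$$p(f+c)^{p-1}\Big(\nabla^2f+\frac{p-1}{f+c}\nabla f\nabla f^T\Big).$$
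Thus $\hat f$ satisfies (1) on $C$, with constants depending only on $f$ and $C$. We apply Theorem 3 to $\hat f$ on $K=A(S)$. Since $\nabla\hat f$ is $\nabla f$ multiplied by a factor at least $1$, this solves the problem.

It remains to consider the size of the numbers. The evaluations are rational, and a rational axis can be computed in polynomial time. A projection onto $A(S)$, together with a preimage in $S$, is obtained in polynomial time by convex quadratic programming [13]. Before each projection we round the point to be projected to $c'\log(1/\varepsilon)+c'$ binary digits, where $c'$ depends on $f$ and $C$. All the iterates then have polynomial size.

The rounding is harmless when $c'$ is large. The iteration in Lemma 2 is a contraction and the gradient is bounded on $C$, so the accuracy $\eta$ is still reached. An error of at most $h/2$ in $g(T(z_k))$ still ensures that the points reaching Step 3 are slow.

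*ii)* By continuity we may assume that $\bar x$ is rational and interior to $C$. Let $q$ and $\varepsilon$ be as in Theorem 2. By rational diagonalization,
$$q(u)=P(u)-c_1y_1(u)^2-c_2y_2(u)^2 ,$$
where $c_1,c_2>0$, the $y_i$ are linear forms, and $P$ is an affine function plus a positive combination of squares of linear forms. Let $L'$ bound the norms of the Hessians of $q$ and $P$, and set $\alpha=\varepsilon^2/(24L')$.

We replace the squares in $P$ with polyhedral approximations, in the manner of [1, 2]. Consider the polytope
$$\xi_0=0,\qquad\xi_{k-1}\le\xi_k\le2^k-1-\xi_{k-1}\quad(k=1,\dots,J).$$
At a vertex exactly one inequality of each pair is active, so that $\xi_k^2-\xi_{k-1}^2=(2^k-1)(\xi_k-\xi_{k-1})$. Hence the linear map $\xi\mapsto\big(\xi_J,\sum_k(2^k-1)(\xi_k-\xi_{k-1})\big)$ sends the vertices onto the points $(i,i^2)$, $0\le i<2^J$.

Using one rescaled copy for each square, we construct in polynomial time a polytope $S$ whose coordinates include $(u,t)$. On $S$, the vector $u$ lies in the unit box and $t\ge P(u)$. Moreover, every $u$ in the box occurs with some $t\le P(u)+\alpha$.

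Let $H=\nabla^2f(\bar x)$. There are rational vectors $v_1,v_2$ orthogonal to $\nabla f(\bar x)$ such that $v_1^THv_2=0$ and $v_i^THv_i<0$. Rescale them so that $v_i^THv_i$ approximates $-2c_i$. Take a rational $v_3$ with $\nabla f(\bar x)^Tv_3=1$, and put
$$A=\bar x+\zeta(y_1v_1+y_2v_2)+\zeta^2t\,v_3 .$$
By Taylor's formula, the gradient of $\zeta^{-2}f(A)$ with respect to $(y_1,y_2,t)$ is
$$\big(y_1v_1^THv_1,\ y_2v_2^THv_2,\ 1\big)+O(\zeta),$$
where the constant is at most exponential in a polynomial of the input size. With numbers of polynomial size we can thus ensure that $A(S)\subset C$. We can also ensure that the distance of this gradient from $(-2c_1y_1,-2c_2y_2,1)$, multiplied by the diameter of the range of $(y_1,y_2,t)$, is at most $\alpha$.

Consider a solution of KT$(f,C)$ with tolerance $\zeta^2\alpha$. Its component $u$ minimizes on the box, up to an error $3\alpha$, the function
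$$\psi(u')=P(u')-2c_1y_1(u)y_1(u')-2c_2y_2(u)y_2(u'),$$
and $\nabla\psi(u)=\nabla q(u)$. Let $u^+$ be the projection of $u-\nabla q(u)/L'$ onto the box. Then $\frac{L'}2\|u^+-u\|^2\le\psi(u)-\psi(u^+)\le3\alpha$. For every $u'$ in the box we conclude that
$$\nabla q(u^+)^T(u'-u^+)\ge-2L'\|u^+-u\|\,\|u'-u^+\|\ge-\varepsilon\|u'-u^+\| .$$
Therefore $u^+$ solves the problem of Theorem 2. ■

**Remark 2** Theorem 5 does not cover the borderline case, in which $\sigma\ge0$ at all the noncritical points but $\sigma$ is not everywhere positive. We also do not know whether the exponential bound *a)* of Theorem 3 can be replaced with a polynomial one.

### 4.2 Quadratic fractional functions

Consider the function studied in [3],
$$f(x)=\frac{\frac12x^TQx+q^Tx+q_0}{b^Tx+b_0},$$
with rational data, $b\ne0$ and $Q$ nonsingular. Let the denominator be positive on $C$, and define
$$p(x)=f(x)^2\,b^TQ^{-1}b+2f(x)\big(b_0-b^TQ^{-1}q\big)+q^TQ^{-1}q-2q_0 .$$

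**Corollary 2** *The following properties hold:*

*i) KT$(f,C)$ is solvable in polynomial time if $\nu_-(Q)\le1$, or if $\nu_-(Q)=2$ and $p<0$ on $C$;*

*ii) KT$(f,C)$ is CLS-hard if $\nu_-(Q)\ge3$, or if $\nu_-(Q)=2$ and $p(x)>0$ for some $x\in C$.*

*Proof.* On the subspace orthogonal to $\nabla f(x)$, the Hessian coincides with $Q/(b^Tx+b_0)$ as a quadratic form. If $\nu_-(Q)\le1$, then $\lambda_2(Q)>0$ and hence $\sigma>0$. If $\nu_-(Q)\ge3$, then $\sigma<0$ everywhere, and noncritical points exist because $f$ is not constant.

Let $\nu_-(Q)=2$ and $u=Q^{-1}\nabla f(x)$. By [3, Lemma 2], $u^TQu=p(x)/(b^Tx+b_0)^2$. If $p(x)\ne0$, then $\Re^n$ is the $Q$-orthogonal sum of $\nabla f(x)^\perp$ and of the line spanned by $u$. The restricted form is then nonsingular. It has one negative eigenvalue if $p(x)<0$, and two if $p(x)>0$. The result follows from Theorem 5. ■

In [3] the condition $p<0$ on the half space characterizes strict pseudoconvexity when $Q$ is nonsingular and $\nu_-(Q)=1$. With one more negative eigenvalue, the same condition makes approximate Kuhn-Tucker points computable in polynomial time.

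### 4.3 The sum of a quasiconvex function and a strongly convex one

Generalized convexity is usually lost under addition, but the first condition in (1) holds for the following sums.

**Corollary 3** *Let $f=f_1+f_2$, where both functions are of class $C^2$ on an open convex set containing $K$, $f_1$ is quasiconvex and $\lambda_1(\nabla^2f_2)\ge\mu>0$. If $f$ satisfies the last two conditions in (1), then Theorem 3 applies to $f$.*

*Proof.* The Hessian of $f_1$ is positive semidefinite on the subspace orthogonal to $\nabla f_1(x)$, since otherwise $f_1$ would have a strict local maximum along a line. This subspace has dimension at least $n-1$, so that $\lambda_2(\nabla^2f(x))\ge\mu$. ■

In Corollary 3 the value of $f_1$ can serve as a scalar parameter. The following example shows that (1) does not provide such a parameter in general.

**Example 1** Consider $f(x)=x_1^3-3x_1x_2^2+\|x\|^2$ on the unit ball of $\Re^n$. The eigenvalues of the Hessian are $2\pm6\sqrt{x_1^2+x_2^2}$ and, for $n>2$, the number $2$. Hence (1) holds with $\mu=2$, $L=8$ and $\rho=6$, for every $n$. At the point $(\cos\vartheta,\sin\vartheta,0,\dots,0)$, the negative eigenvalue has the eigenvector
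$$u(\vartheta)=\big(\sin\tfrac\vartheta2,\cos\tfrac\vartheta2,0,\dots,0\big),\qquad u(2\pi)=-u(0).$$
Suppose that the Hessian were positive semidefinite on $a(x)^\perp$ for some continuous vector field $a$. Then $a^Tu(\vartheta)$ would never vanish along the circle, and yet it would change sign, which is impossible. In particular, there is no $C^1$ function whose level surfaces are everywhere tangent only to directions of convexity of $f$.
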